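\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\HH}{\mathrm{H}}
\newcommand{\II}{\mathrm{I}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ch}{\operatorname{char}}

\title{\textbf{\Large A Short Proof of a Corrected Theorem on
Characteristic-Dependent Linear Rank Inequalities from Secret Sharing}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Pe\~na-Macias's preprint arXiv:2111.00120 attaches two
characteristic-dependent linear rank inequalities to every square binary
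matrix with no all-ones column and with determinant $\pm t$, $t>1$. In this
generality the theorem is false: a $4\times4$ matrix refutes both
inequalities. We give a short proof, using only rank--nullity, of a corrected
pair for all these matrices. The correction changes one sum of error terms
and, in the second inequality, requires the distinguished column to be a linear
combination of the others. If every column is a unit vector or has exactly one
zero, our pair implies the original theorem as stated. For every other matrix
the original theorem fails, because either its first inequality is false in all
large characteristics or both of its inequalities hold over every field.
\end{abstract}

\section{Introduction}

In a \emph{secret sharing scheme}, a dealer gives each participant a
\emph{share}, so that the qualified groups can compute a \emph{secret} and the
remaining groups learn nothing about it. In a linear scheme the secret and the
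shares are described by subspaces of a vector space. Lower bounds on the size
of the shares then come from inequalities between dimensions of sums of
subspaces.

Some of these inequalities are valid only in certain characteristics. Such
\emph{characteristic-dependent linear rank inequalities} were obtained by
Blasiak, Kleinberg and Lubetzky \cite{BKL} and by Dougherty, Freiling and Zeger
\cite{DFZ} for use in network coding. Jafari and Khazaei \cite{JK} proved
characteristic-dependent lower bounds for the ports of the Fano and non-Fano
matroids. Building on their technique, Pe\~na-Macias \cite[Theorem 17]{PM}
stated a pair of inequalities for each square binary matrix with no all-ones
column and with determinant $\pm t$, $t>1$. We call these matrices
\emph{admissible}. His argument constructs tuples of complementary subspaces,
studies a map into a sum of quotients by their intersections, and obtains
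conditional inequalities. It then removes the conditions by several rounds of
the vector deletion technique of \cite{BKL}.

\textbf{Contributions.} The theorem of \cite{PM} cannot be proved in its stated
generality, because it is false. We prove it, by a much shorter argument, for
every matrix for which it is true, and we correct it for the others. Say that an
admissible matrix has \emph{Fano type} if each column is a unit vector or has
exactly one zero. All matrices in the applications of \cite{PM} have Fano type.
\begin{itemize}
\item Theorem \ref{main} gives a corrected pair of inequalities for all
admissible matrices. One sum of error terms is changed, and the second
inequality assumes that its distinguished column depends linearly on the others.
\item For matrices of Fano type these changes cost nothing, and our inequalities
have fewer error terms and smaller coefficients than the original ones. The
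theorem of \cite{PM} follows for these matrices, including the failure of each
inequality in the other characteristics (Corollary \ref{fano}).
\item For every other admissible matrix the theorem of \cite{PM} is false
(Proposition \ref{converse}). Example \ref{counter} violates both inequalities.
\end{itemize}
These statements refer to the 2021 preprint \cite{PM}. A related journal article
appeared later \cite{PMjournal}; we have not compared its theorems with those of
the preprint and make no claim about them.

The proof writes a vector of the secret space in two ways and subtracts the
components. The rank of each difference is bounded directly, with its error term
included, so complementary tuples, conditional inequalities and recursive
deletion are not needed. The tools are known. Choosing linear component maps and
bounding the codimension of a common kernel is the method of
\cite[Section 8]{DFZ}, recently applied to further networks in \cite{PMSL}. The
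plan of isolating a subspace of the secret on which the column relations hold,
and the two ways of using that subspace, come from \cite{PM}, which follows
\cite{JK}; see also \cite{PS}. The simplification lies in taking this subspace to
be the common kernel of the differences.

\textbf{Organization of the work.} Sections 2 and 3 fix the language and prove a
one-line lemma. Section 4 contains the proof of the inequalities. Section 5 gives
the counterexamples and recovers the lower bounds for secret sharing.

\section{Information Theory}

All spaces are subspaces of a finite-dimensional vector space $V$ over a finite
field $\F$. We write
\[
\HH(X)=\dim X,\qquad \II(X;Y)=\dim(X\cap Y),\qquad
\HH(X\mid Y)=\dim\frac{X+Y}{Y}=\HH(X)-\II(X;Y).
\]
A list of subspaces inside these symbols stands for their sum. We put
$[n]=\{1,\dots,n\}$, $S-i=S\setminus\{i\}$ and $A_S=\sum_{i\in S}A_i$.

\begin{defn}
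A linear inequality between dimensions of sums of subspaces is a
\emph{characteristic-dependent linear rank inequality} for a set of primes if it
is valid whenever $\ch\F$ belongs to that set, but is not valid over all finite
fields.
\end{defn}

We use two elementary facts.
\begin{description}
\item[(F1)] If $D\le X_1+\dots+X_r$, there are linear maps $D\to X_i$ whose sum
is the inclusion of $D$. To obtain them, decompose each vector of a basis of $D$.
\item[(F2)] The common kernel of linear maps on a space has codimension at most
the sum of their ranks. For the quotient maps $C\to V/Y_i$, this says that
$C\cap\bigcap_iY_i$ has codimension at most $\sum_i\HH(C\mid Y_i)$ in $C$.
\end{description}

\begin{lem}\label{basic}
If $D\le C\cap(X+Y)$, then $\II(X;Y)\le\HH(X)-\HH(D)+\II(C;Y)$.
\end{lem}
\begin{proof}
$\HH(X)-\II(X;Y)=\dim\frac{X+Y}{Y}\ge\dim\frac{D+Y}{Y}
=\HH(D)-\II(D;Y)\ge\HH(D)-\II(C;Y)$.
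\end{proof}

\section{Secret Sharing}

\begin{defn}
An \emph{access structure} is an upward closed family of sets of participants,
called \emph{qualified} sets. A \emph{linear scheme} for it consists of a nonzero
subspace $C$, the secret, and one subspace for each participant, the share. The
sum $X$ of the shares of a set must satisfy $\HH(C\mid X)=0$ if the set is
qualified, and $\II(C;X)=0$ otherwise. The \emph{information ratio} is the largest
dimension of a share divided by $\HH(C)$.
\end{defn}

Accordingly, we call $\HH(C\mid X)$ and $\II(C;X)$ \emph{error terms}. They
measure the failure of recovery and of privacy, respectively.

\section{Producing inequalities}

Let $M$ be an admissible $n\times n$ matrix with $|\det M|=t$. Write
$e_S=\sum_{i\in S}e_i$ and $\one=e_{[n]}$. Let $e_{S_j}$ be the $j$-th column of
$M$, and put
\[
T_j=[n]\setminus S_j,\qquad J=\{j:|S_j|>1\},\qquad
E=\{(i,j):j\in J,\ i\in T_j\},\qquad m=|E|.
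\]
Thus $E$ lists the zeros of the non-unit columns. The columns outside $J$ are
distinct unit vectors.

Consider arbitrary subspaces $A_1,\dots,A_n$, $B_j$ $(j\in J)$ and $C$ of $V$. If
column $j$ is the unit vector $e_i$, set $B_j=A_i$. Define
\begin{gather*}
W=\sum_{j\in[n]}B_j,\qquad W_k=\sum_{j\in[n]-k}B_j,\qquad
\alpha=\sum_{(i,j)\in E}\HH(A_i),\\
\Delta=\HH(C\mid A_{[n]})+\sum_{j\in J}\HH(C\mid A_{T_j},B_j),\qquad
\Lambda=\sum_{(i,j)\in E}\II(C;A_{[n]-i},B_j).
\end{gather*}

\begin{thm}\label{main}
Let $M$ be admissible.
\begin{description}
\item[(a)] Suppose that $\one$ is a linear combination of the columns over $\F$,
as is the case when $\ch\F\nmid t$. Then
\[
\HH(C)\le\Delta+\frac{\alpha+\Lambda+\II(C;W)}{m+1}.
\]
\item[(b)] Suppose that column $k\in J$ is a linear combination of the other
columns over $\F$. Then
\[
\HH(C)\le\Delta+\HH(C\mid W)+
\frac{\alpha+\HH(B_k)+\Lambda+\II(C;W_k)+\II(C;A_{T_k})}{m+2}.
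\]
\end{description}
\end{thm}

If $\ch\F\mid t$, some $k$ satisfies the hypothesis of (b), because the columns
are dependent while the unit columns are independent.

\begin{proof}
Let $D=C\cap A_{[n]}\cap\bigcap_{j\in J}(A_{T_j}+B_j)$ in case (a). In case (b),
intersect also with $W$. By (F2), the codimension of $D$ in $C$ is at most
$\Delta$ in case (a) and at most $\Delta+\HH(C\mid W)$ in case (b). It remains to
bound $\HH(D)$ by the fraction in the statement.

By (F1), there are linear maps $f_i\colon D\to A_i$ for $i\in[n]$ and
$g_{ij}\colon D\to A_i$ for $(i,j)\in E$ such that
\[
c=\sum_{i\in[n]}f_i(c),\qquad c-\sum_{i\in T_j}g_{ij}(c)\in B_j
\qquad(c\in D,\ j\in J).
\]
Both $f_i(c)$ and $g_{ij}(c)$ are congruent to $c$ modulo $A_{[n]-i}+B_j$. Their
difference therefore lies in $A_i\cap(A_{[n]-i}+B_j)$, and Lemma \ref{basic} gives
\[
\operatorname{rank}(f_i-g_{ij})\le\HH(A_i)-\HH(D)+\II(C;A_{[n]-i},B_j).
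\]
Let $K\le D$ be the common kernel of these $m$ differences. By (F2),
\begin{equation}\label{count}
(m+1)\HH(D)\le\alpha+\Lambda+\HH(K).
\end{equation}

For $c\in K$, define the linear map $L_c\colon\F^n\to V$ by $L_c(e_i)=f_i(c)$.
It sends $\one$ to $c$, and it sends column $j$ into $B_j$. The latter is clear
for a unit column, and for $j\in J$ we have
\[
L_c(e_{S_j})=c-\sum_{i\in T_j}f_i(c)=c-\sum_{i\in T_j}g_{ij}(c)\in B_j.
\]

(a) Since $\one$ is a combination of the columns, $c=L_c(\one)\in W$. Hence
$\HH(K)\le\II(C;W)$, and \eqref{count} gives the required bound.

(b) Since column $k$ is a combination of the others, the linear map
$c\mapsto L_c(e_{S_k})=c-\sum_{i\in T_k}f_i(c)$ sends $K$ into $B_k\cap W_k$. Its
kernel lies in $C\cap A_{T_k}$. As $D\le B_k+W_k$, Lemma \ref{basic} yields
\[
\HH(K)\le\II(B_k;W_k)+\II(C;A_{T_k})
\le\HH(B_k)-\HH(D)+\II(C;W_k)+\II(C;A_{T_k}).
\]
Substituting in \eqref{count} completes the proof.
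\end{proof}

We now deduce the original statement for matrices of Fano type. Put
\[
\Theta=\sum_{j\in J}\II(C;A_{S_j},B_j)+\sum_{i\in[n]}\II(C;A_{[n]-i})
+\sum_{(i,j)\in E}\II(C;A_{T_j-i},B_j).
\]
In our notation, the two inequalities of \cite[Theorem 17]{PM}
are\footnote{The weight $|\mathcal B_{e_i}|$ of \cite{PM} is the number of $j$
with $(i,j)\in E$, as in Section 5 of that paper. The last sum of the second
inequality is printed there with mixed indices. We give it as it is used in the
proof and in Section 5 of \cite{PM}.}
\begin{align}
\HH(C)&\le\frac{\alpha}{m+1}+\Delta+\Theta+\II(C;W),\label{P1}\\
\HH(C)&\le\frac{\alpha+\HH(B_k)}{m+2}+\Delta+\Theta+\HH(C\mid W)
+\sum_{l\in[n]}\II(C;W_l).\label{P2}
\end{align}
That theorem asserts, for every admissible $M$ and every $k\in J$, that
\eqref{P1} is characteristic-dependent for the primes not dividing $t$, and
\eqref{P2} for the primes dividing $t$.

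All violations of \eqref{P1} and \eqref{P2} below come from one construction. Its
case $u_j=e_{T_j}$ is the configuration used in \cite{PM}.

\begin{lem}\label{lines}
For each $j\in J$, let $u_j\in\F^n$ have support exactly $T_j$, and suppose that
$u_j$ either equals $e_{T_j}$ or is not constant on $T_j$. Take
$A_i=\langle e_i\rangle$, $B_j=\langle\one-u_j\rangle$ and $C=\langle\one\rangle$.
Then \eqref{P1} fails if $\one\notin W$, and \eqref{P2} fails if $\one$ lies in
$W$ but in no $W_l$.
\end{lem}
\begin{proof}
All the spaces $A_i,B_j,C$ are lines, so the fractions in \eqref{P1} and
\eqref{P2} are smaller than $\HH(C)=1$. It suffices to show that
$\Delta=\Theta=0$. Clearly $\Delta=0$ and $\one\notin A_{[n]-i}$. Suppose that
$\one=\lambda(\one-u_j)+a$. If $a\in A_{S_j}$, then $\one-u_j$ is a nonzero
constant on $T_j$, contrary to the hypothesis. If $a\in A_{T_j-i}$ with
$i\in T_j$, then a coordinate in $S_j$ gives $\lambda=1$. Thus $u_j=a$ vanishes at
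$i$, again a contradiction.
\end{proof}

Let $Z$ be the set of $i$ such that $e_i$ is a column, and let $N$ be the set of
$i$ such that $T_j=\{i\}$ for some $j\in J$. Deleting the unit columns and the
rows in $Z$ leaves a binary matrix $M'$ of order $|J|$ and determinant $\pm t$. In
particular, $|J|\ge3$.

\begin{cor}\label{fano}
Let $M$ have Fano type and let $k\in J$. Then \eqref{P1} is valid over $\F$ if and
only if $\ch\F\nmid t$, and \eqref{P2} is valid over $\F$ if and only if
$\ch\F\mid t$.
\end{cor}
\begin{proof}
The columns are $e_i$ $(i\in Z)$ and $\one-e_i$ $(i\in N)$. If $Z$ met $N$, adding
and subtracting columns would turn one column into $\one$ and all others into
signed unit vectors, giving $t\le1$. So $Z$ and $N$ partition $[n]$. Up to the
order of its columns, $M'$ is the all-ones matrix minus the identity. Hence
$t=|N|-1$ and
\begin{equation}\label{relation}
\sum_{i\in N}(\one-e_i)-\sum_{i\in Z}e_i=t\,\one .
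\end{equation}

Since $S_j=[n]-i$ for $(i,j)\in E$, the first sum in $\Theta$ equals $\Lambda$. The
second sum is at least $\II(C;A_{T_k})$. Thus Theorem \ref{main}(a) gives
\eqref{P1} when $\ch\F\nmid t$. When $\ch\F\mid t$, relation \eqref{relation} makes
each column a combination of the others, and Theorem \ref{main}(b) gives
\eqref{P2}.

For the converses, use Lemma \ref{lines} with $u_j=e_{T_j}$. If $\ch\F\mid t$, the
functional $v\mapsto\sum_{i\in N}v_i$ vanishes on all columns but not on $\one$, so
\eqref{P1} fails. If $\ch\F\nmid t$, the columns form a basis, in which all
coordinates of $\one$ are nonzero by \eqref{relation}. So \eqref{P2} fails.
\end{proof}

\section{Examples and applications}

\begin{example}\label{counter}
The matrix
\[
M=\begin{pmatrix}0&1&1&0\\1&0&1&0\\1&1&0&0\\0&0&0&1\end{pmatrix}
\]
is admissible, with $t=2$, $J=\{1,2,3\}$, $T_j=\{j,4\}$ for $j\in J$, and $m=6$.
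For $z\ne1$, let $B_1,B_2,B_3$ be spanned by
\[
b_1=(z,1,1,0),\qquad b_2=(1,0,1,0),\qquad b_3=(1,1,0,0).
\]
The vectors $u_j=\one-b_j$ satisfy the hypothesis of Lemma \ref{lines}, and
$W=\langle b_1,b_2,b_3,e_4\rangle$.
\begin{itemize}
\item In any odd characteristic take $z=2$. The functional $v_1-v_2-v_3$ vanishes
on $W$ but not on $\one$. Inequality \eqref{P1} reads $1\le6/7$.
\item Over $\mathrm{GF}(4)$ take $z\notin\{0,1\}$. The vectors $b_1,b_2,b_3,e_4$
have determinant $z\neq0$, and $z\one=b_1+(1+z)(b_2+b_3)+ze_4$. So $\one$ lies in
$W$ and in no $W_l$. For every $k\in J$, inequality \eqref{P2} reads $1\le7/8$.
\end{itemize}
Each inequality thus fails in a characteristic for which it is asserted.
\end{example}

\begin{rem}
The gap is in the proof of \cite[Lemma 15]{PM}. There, for each $i\in T_j$, a
vector $a_i$ is known to be the $i$-th component of some element of $C$ in a
decomposition along $A_{T_j}+B_j$. The proof concludes that
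$\sum_{i\in T_j}a_i\in C+B_j$. This follows if the same element of $C$ serves for
all $i$, which is automatic when $|T_j|=1$ but not in general. In the first part
of Example \ref{counter}, $e_1+e_4\notin C+B_1$.
\end{rem}

Corollary \ref{fano} covers every matrix for which the original theorem is true.

\begin{prop}\label{converse}
Let $M$ be admissible and not of Fano type. If $T_j\subseteq Z$ for some $j\in J$,
then \eqref{P1} and \eqref{P2} hold over every field, so neither is
characteristic-dependent. Otherwise \eqref{P1} fails over $\mathrm{GF}(p)$ for all
sufficiently large primes $p$.
\end{prop}
\begin{proof}
If $T_j\subseteq Z$, choose $l\in J-j$. Then $A_{T_j}+B_j\le W_l\le W$, so
\[
\HH(C)=\HH(C\mid W_l)+\II(C;W_l)\le\Delta+\II(C;W_l)\le\Delta+\II(C;W).
\]
This implies both inequalities.

Suppose now that no $T_j$ with $j\in J$ is contained in $Z$. Then
$Z\cap N=\emptyset$. The set $Q=[n]\setminus(Z\cup N)$ is nonempty, because $M$ is
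not of Fano type and so $|Z|+|N|<n$. Choose $x\in\mathbb Q^n$ that is $0$ on $Z$, is
$1$ on $N$, is nowhere zero on $Q$, and satisfies $x\cdot\one=1$. This is clearly
possible if $|Q|\ge2$. If $|Q|=1$, the remaining coordinate is $1-|N|=2-|J|$, which
is nonzero.

For each $j\in J$ we choose $u_j$ with $x\cdot u_j=1$. If $T_j=\{i\}$, take
$u_j=e_i$. If $|T_j|\ge2$, note that $x$ is not identically zero on $T_j$. Avoiding
finitely many proper subspaces of $\mathbb Q^{T_j}$, we find $v$ with support $T_j$,
not constant on $T_j$, and with $x\cdot v\ne0$. Take $u_j=v/(x\cdot v)$.

Now $x$ annihilates every $\one-u_j$ and every $e_i$ with $i\in Z$, but not $\one$.
Modulo any sufficiently large prime, these relations persist and the $u_j$ satisfy
the hypothesis of Lemma \ref{lines}. Hence $\one\notin W$, and \eqref{P1} fails.
\end{proof}

\begin{rem}
The corrected inequalities can be characteristic-dependent outside Fano type. For
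any admissible $M$, the lines $A_i=\langle e_i\rangle$,
$B_j=\langle e_{S_j}\rangle$ and $C=\langle\one\rangle$ have
$\Delta=\Lambda=\II(C;A_{T_k})=0$. They violate the inequality in Theorem
\ref{main}(a) whenever $\one\notin W$, so the hypothesis of (a) is also necessary.
They violate the inequality in (b) whenever $\one\in W\setminus W_k$. For the matrix
of Example \ref{counter} and any $k\in J$, it follows that (a) holds exactly in odd
characteristic and (b) exactly in characteristic $2$.
\end{rem}

Finally, the lower bounds on linear information ratios in
\cite[Proposition 19]{PM} are unaffected by the correction.

\begin{cor}
Let $t>1$. Consider an access structure on $a_1,\dots,a_{t+1},b_1,\dots,b_{t+1}$ in
which $\{a_1,\dots,a_{t+1}\}$ and all pairs $\{a_i,b_i\}$ are qualified, and no set
$\{b_i\}\cup\{a_l:l\ne i\}$ is qualified.
\begin{itemize}
\item If $\{b_1,\dots,b_{t+1}\}$ is not qualified, every linear scheme with
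$\ch\F\nmid t$ has information ratio at least $\frac{t+2}{t+1}$.
\item If $\{b_1,\dots,b_{t+1}\}$ is a minimal qualified set, every linear scheme
with $\ch\F\mid t$ has information ratio at least $\frac{t+3}{t+2}$.
\end{itemize}
\end{cor}
\begin{proof}
Apply Theorem \ref{main} to the matrix of order $t+1$ with columns $\one-e_i$,
taking $A_i$ and $B_i$ to be the shares of $a_i$ and $b_i$. Here $m=t+1$, and
\eqref{relation} gives the hypothesis of (a) in the first case and of (b) in the
second. All error terms vanish. The information ratio $\sigma$ therefore satisfies
$t+2\le(t+1)\sigma$ in the first case and $t+3\le(t+2)\sigma$ in the second.
\end{proof}

\end{document}
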